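# A Local Bound on the Variance of Combined Local-Global Optical Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much image noise reaches the flow computed by a combined local-global (CLG) model. The Lucas–Kanade errors are correlated because the windows overlap, and the structure tensors $S_p$ do not commute with the regularizer, so it is not evident that smoothing lowers the variance at all. For the quadratic model with zero boundary values we prove that the total variance is at most $\sigma^2\sum_p\operatorname{tr}(S_p+\alpha/\kappa)^{-1}$. Here $\sigma^2$ is the noise variance, $\alpha$ is the regularization parameter and $\kappa$ is the largest number of windows that share a pixel. The bound holds for every image, needs no rank assumption, and is exact at $\alpha=0$. For $k\times k$ windows, the worst variance per pixel over all images is asymptotically $\sigma^2k^2/(2\pi\alpha)$. For a translation, it follows that $\alpha=0$ never minimizes the expected bilevel loss. Total variation (TV) regularization can increase the variance, but on a static scene with Gaussian noise it does so by a factor of at most $2\sqrt2$.

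**Keywords:** Optical Flow, Local-Global Models, Variance Bounds, Bilevel Optimization, Total Variation

## 1 Introduction

Variational optical flow methods add a regularizer, weighted by a parameter $\alpha$, to a data term that is sensitive to noise. The regularizer is expected to lower the variance of the flow at the price of a bias. This paper asks whether the variance really goes down for every image, and by how much.

Lucas and Kanade [1] fit one flow vector to the brightness constraints in a window around each pixel $p$. If the temporal derivative carries white noise of variance $\sigma^2$, this vector has covariance $\sigma^2S_p^{-1}$, where $S_p$ is the $2\times2$ structure tensor of the window. The estimate is therefore unreliable along edges and in flat regions [2]. Horn and Schunck [3] fill in such regions by penalizing the flow gradient, and the CLG model of Bruhn, Weickert and Schnörr [4] applies this penalty to the Lucas–Kanade data term. Its solution is
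$$w_\alpha=(\mathcal M+\alpha L)^{-1}f,$$
where $\mathcal M$ is block diagonal with blocks $S_p$, $L$ is the grid Laplacian, and $f$ is linear in the temporal derivative.

Kalmoun [5] studies the bilevel problem of minimizing $Q(\alpha)=\|w_\alpha-w_g\|^2$ for a ground-truth flow $w_g$. He gives sufficient conditions for a positive optimal parameter, which are checked on one realization of the data. If the Lucas–Kanade estimate is unbiased, his condition for the quadratic model holds on average exactly when the total variance
$$V(\alpha):=\mathbb E\|w_\alpha-\mathbb Ew_\alpha\|^2$$
has a negative derivative at zero.

Two features of the model make $V$ hard to control. First, each noise sample enters up to $\kappa$ windows, so the data term treats strongly correlated estimates as independent. Second, $\mathcal M$ and $L$ do not commute, and the map $w_0\mapsto w_\alpha$ need not be a Euclidean contraction. The standard operator inequalities for Tikhonov regularization give only
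$$V(\alpha)\le\kappa V(0),\qquad V(\alpha)\le\frac{\kappa\sigma^2}{4\alpha}\operatorname{tr}L^{-1}.\tag{1.1}$$
The first bound allows a 25-fold increase for $5\times5$ windows. The second is of order $N\log N$ on a square grid of $N$ pixels. We remove both the factor $\kappa$ from the first bound and the logarithm from the second.

That some regularization helps on average goes back to Hoerl and Kennard [6], for ridge regression with uncorrelated errors. Positivity of learned parameters was studied by Kunisch and Pock [7] and by Ehrhardt, Gazzola and Scott [8]. The latter give a sufficient condition for injective forward operators, and show that it holds in expectation for denoising with a smooth strictly convex regularizer. The risk of Laplacian smoothing is analyzed in [9, 10, 11] for the identity data term, where the eigenvalues of $L$ determine the variance. Covariance intersection [12] bounds the covariance of a single precision-weighted average of correlated estimates. Matrices of the form $(S_p+s)^{-1}$ appear as posterior covariances in the purely local model of Simoncelli, Adelson and Heeger [13]. We know of no earlier bound of this form for a global flow model.

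One ingredient of our proof comes from spectral theory. Lemma 6 is a lattice version, for matrix potentials, of the commutator inequality of Harrell and Stubbe [14, 15] and of Stubbe's monotonicity in the coupling constant [16]. The method of that lemma is theirs.

The paper makes the following contributions.

- The eigenvalues of the pixelwise covariances of $w_\alpha$ are weakly log-majorized by those of $w_0$, whatever the correlations between pixels (Theorem 3).
- For every image, every system of windows and every $\alpha>0$,
$$V(\alpha)\le\sigma^2\sum_p\operatorname{tr}\Bigl(S_p+\frac\alpha\kappa\Bigr)^{-1}.$$
This is the main result (Theorem 7), and it includes the Horn–Schunck model.
- The variance per pixel is at most $\kappa\sigma^2/(2\alpha)$. For large square windows the optimal constant in place of $1/2$ tends to $1/(2\pi)$ (Theorem 8).
- The positivity condition of [5] holds in expectation whenever the Lucas–Kanade estimate is unbiased, and we bound the probability that it fails (Corollary 9).
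- For TV, the variance can increase (Example 3), but the error obeys a bound free of condition numbers (Theorem 11).

Section 2 fixes the notation and the noise model. Sections 3 and 4 treat the two regularizers. Section 5 gives examples that delimit the results, and Section 6 collects the limitations.

## 2 Discrete Setting and Problem Formulation

We use the discretization of [5]. Let $\Omega\subset\mathbb Z^2$ be a rectangle of $N$ pixels. Every field on $\Omega$ is extended by zero to $\mathbb Z^2$. A flow $w\in\mathbb R^{2N}$ has values $w(p)=(u(p),v(p))^\top$. Vector norms are Euclidean, and $|\cdot|$ is the norm of $\mathbb R^2$. Matrices carry the Frobenius inner product with norm $\|\cdot\|_F$. A scalar that is added to or compared with a matrix stands for that multiple of the identity.

Let $g_q\in\mathbb R^2$ be the spatial image gradient at $q$, and $I_t(q)$ the temporal derivative. Each pixel has a window $\Omega_p$ with $p\in\Omega_p\subset\Omega$. The data term is
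$$D(w):=\frac12\sum_{p\in\Omega}\sum_{q\in\Omega_p}\bigl(g_q^\top w(p)+I_t(q)\bigr)^2=\frac12w^\top\mathcal Mw-f^\top w+\text{const},$$
where
$$S_p:=\sum_{q\in\Omega_p}g_qg_q^\top,\qquad\mathcal M:=\operatorname{diag}(S_p),\qquad f(p):=-\sum_{q\in\Omega_p}I_t(q)g_q.$$
The overlap of the windows is measured by
$$B_q:=\{p\in\Omega:q\in\Omega_p\},\qquad\kappa:=\max_q\#B_q.$$
Centered $k\times k$ windows, truncated at the border, have $\kappa\le k^2$. The Horn–Schunck model has $\Omega_p=\{p\}$ and $\kappa=1$. Statements that involve the Lucas–Kanade estimate $w_0=\mathcal M^{-1}f$ require

**(A1)** $\ S_p\succ0$ for every $p\in\Omega$.

We assume (A1) only where it is stated.

Write $q\sim p$ for the four neighbors of $p$ in $\mathbb Z^2$. For a scalar, vector or matrix field $Z$ and $p\in\Omega$, the Dirichlet Laplacian is $(LZ)_p:=\sum_{q\sim p}(Z_p-Z_q)$. Summation by parts gives
$$\sum_p\langle Y_p,(LZ)_p\rangle=\sum_{\{p,q\}}\langle Y_p-Y_q,Z_p-Z_q\rangle,\tag{2.1}$$
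where $\{p,q\}$ runs over the edges of $\mathbb Z^2$. With $\partial_iw(p):=w(p+e_i)-w(p)$ and $\nabla=(\partial_1,\partial_2)$, the two lower-level energies are
$$D(w)+\frac\alpha2w^\top Lw\qquad\text{and}\qquad D(w)+\alpha\sum_{p\in\Omega}\bigl(|\nabla u(p)|+|\nabla v(p)|\bigr).\tag{2.2}$$
In both cases $w_\alpha$ denotes the minimizer. For the quadratic energy, $w_\alpha=H^{-1}f$ with $H:=\mathcal M+\alpha L$, and $H\succ0$ whenever $\alpha>0$.

The gradients are fixed, and the temporal derivative is
$$I_t=\bar I_t-\sigma\xi,\qquad\sigma>0,\tag{2.3}$$
where $\bar I_t$ is deterministic and the entries of $\xi\in\mathbb R^N$ are uncorrelated, with mean zero and variance one. The expected upper-level loss is
$$\bar Q(\alpha):=\mathbb E\,Q(\alpha)=Q_{\rm b}(\alpha)+V(\alpha),\qquad Q_{\rm b}(\alpha):=\|\mathbb Ew_\alpha-w_g\|^2.$$

**Remark 1.** Suppose that both frames carry independent Gaussian white noise of variance $\sigma^2/2$, and that the gradients are computed from the average of the frames. The sum and the difference of the two noise fields are independent. Model (2.3) then holds exactly, conditionally on the noisy gradients.

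Let $F_p\in\mathbb R^{2\times N}$ have column $g_q$ for $q\in\Omega_p$ and zero columns otherwise. Stacking these blocks gives $F\in\mathbb R^{2N\times N}$ with $f-\mathbb Ef=\sigma F\xi$. Let $\chi_p$ be the diagonal projector of $\mathbb R^N$ onto the coordinates in $\Omega_p$.

**Lemma 1.** *We have*
$$F_pF_p^\top=S_p,\qquad F_p\chi_p=F_p,\qquad FF^\top\preceq\kappa\mathcal M.\tag{2.4}$$
*For the quadratic model, $V(\alpha)=\sigma^2\operatorname{tr}(F^\top H^{-2}F)$.*

*Proof.* The identities follow from the definitions. By the Cauchy–Schwarz inequality,
$$\|F^\top w\|^2=\sum_q\Bigl(\sum_{p\in B_q}g_q^\top w(p)\Bigr)^2\le\kappa\sum_q\sum_{p\in B_q}\bigl(g_q^\top w(p)\bigr)^2=\kappa\,w^\top\mathcal Mw.\qquad\square$$

The bounds (1.1) follow from this lemma, together with $H^{-1}\mathcal MH^{-1}\preceq\mathcal M^{-1}$ and $H^{-1}\mathcal MH^{-1}\preceq L^{-1}/(4\alpha)$.

## 3 Quadratic Regularization

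We first study a shifted system. For $s\ge0$ with $H+s\succ0$, let $W:=(H+s)^{-1}F$. Its blocks $W_p\in\mathbb R^{2\times N}$ satisfy
$$(S_p+s)W_p+\alpha(LW)_p=F_p.\tag{3.1}$$
We use both Gram matrices,
$$P_p:=W_pW_p^\top\in\mathbb R^{2\times2},\qquad T_p:=W_p^\top W_p\in\mathbb R^{N\times N}.$$
They have the same nonzero eigenvalues. For $s=0$, $\sigma^2P_p$ is the covariance of $w_\alpha(p)$, while $T_p$ records which noise samples reach $p$. With $\Delta=W_p-W_q$ we have $\Delta W_p^\top+W_p\Delta^\top=P_p-P_q+\Delta\Delta^\top$. Summing over $q\sim p$, and arguing in the same way for $T_p$, gives
$$(LW)_pW_p^\top+W_p(LW)_p^\top\succeq(LP)_p,\qquad W_p^\top(LW)_p+(LW)_p^\top W_p\succeq(LT)_p.\tag{3.2}$$

Choose an orthonormal eigenbasis of each $P_p$, and list all eigenvalues as $\lambda_1\ge\dots\ge\lambda_{2N}$. Let $\lambda_i$ belong to the pixel $p_i$ and the eigenvector $y_i$, and put $m_i:=y_i^\top S_{p_i}y_i$.

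**Lemma 2.** *For every $j\le2N$,*
$$\sum_{i\le j}(m_i+s)\lambda_i\le\sum_{i\le j}\sqrt{m_i\lambda_i}.\tag{3.3}$$
*If $s>0$, then $P_p\preceq1/(4s)$ for every $p$.*

*Proof.* Let $R_p$ be the orthogonal projector onto the span of those $y_i$ with $i\le j$ and $p_i=p$. It maximizes $\langle R,P_p-\lambda_j\rangle$ over $0\preceq R\preceq1$. This is also true outside $\Omega$, where $P_p=R_p=0$. Hence $\langle R_p-R_q,P_p-\lambda_j\rangle\ge0$ for all $p,q$. Adding the same inequality with $p$ and $q$ exchanged gives $\langle R_p-R_q,P_p-P_q\rangle\ge0$. By (3.2) and (2.1),
$$\sum_{i\le j}y_i^\top(LW)_{p_i}W_{p_i}^\top y_i\ge\frac12\sum_p\langle R_p,(LP)_p\rangle\ge0.$$
Multiply (3.1) at $p_i$ by $y_i^\top$ on the left and by $W_{p_i}^\top y_i$ on the right. The first term becomes $(m_i+s)\lambda_i$. The right-hand side is at most $\|F_{p_i}^\top y_i\|\,\|W_{p_i}^\top y_i\|=\sqrt{m_i\lambda_i}$. Summing over $i\le j$ proves (3.3). For $j=1$ and $s>0$ we obtain $\lambda_1\le m_1/(m_1+s)^2\le1/(4s)$. $\square$

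**Theorem 3.** *Assume (A1). Let $\lambda_1(\alpha)\ge\dots\ge\lambda_{2N}(\alpha)$ be the eigenvalues of the matrices $\sigma^{-2}\operatorname{Cov}w_\alpha(p)$, $p\in\Omega$. For every $\alpha\ge0$ and $j\le2N$,*
$$\prod_{i\le j}\lambda_i(\alpha)\le\prod_{i\le j}\lambda_i(0).$$
*In particular, neither the largest directional variance in the image nor the total variance exceeds its value at $\alpha=0$.*

*Proof.* Take $s=0$. By (3.3) and the Cauchy–Schwarz inequality, $\sum_{i\le j}m_i\lambda_i\le j$. The arithmetic–geometric mean inequality gives $\prod_{i\le j}m_i\lambda_i\le1$.

Regard $y_i$ as a flow supported at $p_i$. The matrix $Y=[y_1,\dots,y_j]$ then has orthonormal columns, and $Y^\top\mathcal MY$ has diagonal entries $m_i$. The eigenvalues of $\mathcal M$ are the numbers $1/\lambda_i(0)$. Hadamard's inequality and Cauchy interlacing yield
$$\prod_{i\le j}m_i\ge\det(Y^\top\mathcal MY)\ge\prod_{i\le j}\lambda_i(0)^{-1}.$$
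This proves the product inequalities. They imply the same inequalities for sums [17, Chapter II]. $\square$

**Remark 2.** This proof uses only the diagonal blocks of $FF^\top$. Theorem 3 therefore holds for any random field $w_0$ with $\operatorname{Cov}w_0(p)=\sigma^2S_p^{-1}$, however its values are correlated. It also holds on any graph with nonnegative edge weights, and with Neumann differences. In the Neumann case, the limit of $w_\alpha$ as $\alpha\to\infty$ is the equal-weight covariance intersection estimate of [12].

To quantify the decrease of the variance, we use the fact that each noise sample enters at most $\kappa$ windows. The next lemma follows from the discrete form of Ladyzhenskaya's inequality [18].

**Lemma 4.** *Let $h:\mathbb Z^2\to\mathbb R$ have finite support, and let $B\subset\mathbb Z^2$ have at most $\kappa$ elements. With all norms taken over $\mathbb Z^2$,*
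$$2\|h\|^2\le\kappa\|\nabla h\|^2+4\sum_{p\notin B}h(p)^2.$$

*Proof.* In each row, $\max h^2\le\frac12\sum|\partial_1(h^2)|$. By the Cauchy–Schwarz inequality, the sum of the row maxima of $h^2$ is at most $\|h\|\|\partial_1h\|$, and likewise for the columns. Since $h(p)^4$ is at most the product of the row maximum and the column maximum through $p$,
$$\sum_ph(p)^4\le\|h\|^2\|\partial_1h\|\|\partial_2h\|\le\tfrac12\|h\|^2\|\nabla h\|^2.$$
Hence $4\sum_Bh^2\le4\sqrt{\kappa/2}\,\|h\|\|\nabla h\|\le2\|h\|^2+\kappa\|\nabla h\|^2$, which is the claim. $\square$

**Lemma 5.** *If $\alpha>0$ and $s=\alpha/\kappa$, then*
$$\sum_p\operatorname{tr}\bigl(P_p(S_p+4s)P_p\bigr)\le\sum_p\operatorname{tr}P_p.$$

*Proof.* Pair (3.1) with $2P_pW_p=2W_pT_p$. The first term gives $2\operatorname{tr}(P_p(S_p+s)P_p)$. By (3.2), the second is at least $\alpha\langle T_p,(LT)_p\rangle$. By (2.4), the right-hand side is
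$$2\langle P_pF_p,W_p\chi_p\rangle\le\operatorname{tr}(P_pS_pP_p)+\operatorname{tr}(T_p\chi_p).$$
Summing over $p$ and using (2.1), we find
$$\sum_p\operatorname{tr}\bigl(P_p(S_p+2s)P_p\bigr)+\alpha\sum_{\{p,q\}}\|T_p-T_q\|_F^2\le\sum_p\operatorname{tr}(T_p\chi_p).\tag{3.4}$$
For each $r\in\Omega$, apply Lemma 4 with $B=B_r$ and with $h(p)$ equal to the norm of the $r$th column of $T_p$. Sum over $r$, use the reverse triangle inequality, and multiply by $s$. This gives
$$2s\sum_p\operatorname{tr}P_p^2\le\alpha\sum_{\{p,q\}}\|T_p-T_q\|_F^2+4s\sum_p\operatorname{tr}\bigl(T_p^2(1-\chi_p)\bigr).\tag{3.5}$$
By Lemma 2, $4sT_p^2\preceq T_p$, so the last term is at most $\sum_p\operatorname{tr}(T_p(1-\chi_p))$. Adding (3.4) and (3.5) proves the lemma, since $\operatorname{tr}T_p=\operatorname{tr}P_p$. $\square$

It remains to remove the shift $s$. The difference between the two systems comes mainly from the small eigenvalues of $H$, which we control through
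$$G(t):=(1+4\alpha t)\operatorname{tr}e^{-tH}.$$
The following proof adapts [15, Theorem 2.1] and [16, Theorem 1.2].

**Lemma 6.** *For $\alpha>0$ and $t\ge0$,*
$$4\alpha t\operatorname{tr}\bigl(\mathcal Me^{-tH}\bigr)\le-G'(t),\qquad G(t)\le\operatorname{tr}e^{-t\mathcal M}.$$

*Proof.* Let $(Uw)(p):=w(p+e_1)$, and let $L_1:=2-U-U^\top$ be the horizontal part of $L$. Let $x$ denote multiplication by the horizontal coordinate. It commutes with $\mathcal M$ and with the vertical part of $L$, and $[U,x]=U$. Hence
$$J:=[H,x]=\alpha(U^\top-U),\qquad[x,J]=\alpha(2-L_1),\qquad J^\top J\preceq4\alpha^2L_1.$$
The last relation holds because $w(p+e_1)-w(p-e_1)$ is a sum of two edge differences.

Let $x_{ij}$ be the entries of $x$ in an orthonormal eigenbasis of $H$, with eigenvalues $\nu_i$. By convexity of the exponential,
$$\begin{aligned}\operatorname{tr}\bigl([x,J]e^{-tH}\bigr)&=\sum_{i,j}x_{ij}^2(\nu_j-\nu_i)\bigl(e^{-t\nu_i}-e^{-t\nu_j}\bigr)\\&\le\frac t2\sum_{i,j}x_{ij}^2(\nu_j-\nu_i)^2\bigl(e^{-t\nu_i}+e^{-t\nu_j}\bigr)=t\operatorname{tr}\bigl(J^\top Je^{-tH}\bigr).\end{aligned}$$
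Thus $2\operatorname{tr}e^{-tH}\le(1+4\alpha t)\operatorname{tr}(L_1e^{-tH})$. Adding the vertical counterpart shows that
$$\delta:=(1+4\alpha t)\operatorname{tr}\bigl(Le^{-tH}\bigr)-4\operatorname{tr}e^{-tH}\ge0.$$
Differentiation of $G$ gives
$$-\partial_tG=(1+4\alpha t)\operatorname{tr}\bigl(\mathcal Me^{-tH}\bigr)+\alpha\delta,\qquad\partial_\alpha G=-t\delta.$$
The first identity proves the first claim. By the second, $G$ is at most its value at $\alpha=0$. $\square$

**Theorem 7.** *For all gradients, all windows and every $\alpha>0$,*
$$V(\alpha)\le\sigma^2\sum_{p\in\Omega}\operatorname{tr}\Bigl(S_p+\frac\alpha\kappa\Bigr)^{-1}.\tag{3.6}$$
*Under (A1), the two sides are equal at $\alpha=0$.*

*Proof.* Let $\phi(y):=1-(1+y)e^{-y}$, which is nonnegative for $y\ge0$. For $\nu,s>0$,
$$\frac1{\nu^2}=\frac1{(\nu+s)^2}+\frac{2s}{(\nu+s)^3}+\int_0^\infty t\,\phi(st)e^{-t\nu}\,dt.$$
By Lemma 1, therefore,
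$$\frac{V(\alpha)}{\sigma^2}=\|W\|_F^2+2s\operatorname{tr}\bigl(W^\top(H+s)^{-1}W\bigr)+\int_0^\infty t\,\phi(st)\operatorname{tr}\bigl(FF^\top e^{-tH}\bigr)dt.$$
In the second term we use $(H+s)^{-1}\preceq(\mathcal M+s)^{-1}$. By (2.4) and Lemma 6, the integral is at most $-\frac\kappa{4\alpha}\int_0^\infty\phi(st)G'(t)\,dt$. Integration by parts produces no boundary terms, because $\phi(0)=0$ and $G(\infty)=0$. Thus, for every $s>0$,
$$\frac{V(\alpha)}{\sigma^2}\le\sum_p\operatorname{tr}\bigl(P_p+2sP_p(S_p+s)^{-1}\bigr)+\frac\kappa{4\alpha}\int_0^\infty s^2te^{-st}G(t)\,dt.\tag{3.7}$$

Now take $s=\alpha/\kappa$. By Lemma 6, the last term is at most $\frac s4\operatorname{tr}(\mathcal M+s)^{-2}$. Adding the nonnegative difference of the two sides of Lemma 5 gives
$$\frac{V(\alpha)}{\sigma^2}\le\sum_p\operatorname{tr}\Bigl(2P_p+2sP_p(S_p+s)^{-1}-(S_p+4s)P_p^2+\frac s4(S_p+s)^{-2}\Bigr).$$
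We evaluate each trace in an orthonormal eigenbasis of $S_p$. For an eigenvector $e$ with eigenvalue $m$, put $x:=s\,e^\top P_pe$ and $y:=1+m/s\ge1$. Lemma 2 gives $0\le x\le\frac14$. Since $e^\top P_p^2e\ge(e^\top P_pe)^2$, the contribution of $e$ is at most $\Phi(x,y)/s$, where
$$\Phi(x,y):=2x\Bigl(1+\frac1y\Bigr)-(y+3)x^2+\frac1{4y^2}.$$
It suffices to prove $\Phi(x,y)\le1/y$, because $sy=m+s$.

The function $\Phi(\cdot,y)$ is concave, with its maximum at $x_*=(y+1)/(y^2+3y)$. If $1\le y\le\frac52$, then $x_*\ge\frac14$, and
$$\frac1y-\Phi(x,y)\ge\frac1y-\Phi\bigl(\tfrac14,y\bigr)=\frac{(y-1)(y-2)^2}{16y^2}\ge0.$$
If $y\ge\frac52$, then
$$\frac1y-\Phi(x,y)\ge\frac1y-\Phi(x_*,y)=\frac{3y-7}{4y^2(y+3)}\ge0.$$
This proves (3.6). Equality at $\alpha=0$ follows from $\operatorname{Cov}w_0(p)=\sigma^2S_p^{-1}$. $\square$

**Remark 3.** The proof of (3.6) needs only (2.4), with the first identity weakened to $F_pF_p^\top\preceq S_p$. The bound therefore extends to windows with weights in $[0,1]$, and to the stabilized tensors $S_p+\varepsilon$ used in the experiments of [5].

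Theorem 7 shows that the variance per pixel stays bounded however weak the texture is. We now determine the worst case. For odd $k\ge3$ and centered $k\times k$ windows, let $C_k$ be the supremum of $\alpha V(\alpha)/(\sigma^2k^2N)$ over all grids, all images and all $\alpha>0$. Here the gradients are central differences of the image, one-sided at the border.

**Theorem 8.** *(i) For all gradients, all windows and every $\alpha>0$, $\ V(\alpha)\le\kappa\sigma^2N/(2\alpha)$.*

*(ii) For every odd $k\ge3$, $\frac1{2\pi}\le C_k\le\frac12$. Moreover, $C_k\to\frac1{2\pi}$ as $k\to\infty$.*

*Proof.* (i) By Lemmas 1 and 6,
$$\frac{V(\alpha)}{\sigma^2}\le\kappa\int_0^\infty t\operatorname{tr}\bigl(\mathcal Me^{-tH}\bigr)dt\le\frac\kappa{4\alpha}G(0)=\frac{\kappa N}{2\alpha}.$$

(ii) Part (i) gives $C_k\le\frac12$. Let $\omega(\theta):=4-2\cos\theta_1-2\cos\theta_2$ and
$$\beta(\tau):=(1+4\tau)\int_{[-\pi,\pi]^2}e^{-\tau\omega(\theta)}\frac{d\theta}{4\pi^2}.$$
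By Laplace's method, $\beta$ is bounded and tends to $1/\pi$ as $\tau\to\infty$. An expansion in powers of the adjacency matrix shows that the diagonal entries of $e^{-\tau L}$ are at most those of the heat kernel of $\mathbb Z^2$. Since $H\succeq\alpha L$, it follows that $G(t)\le2N\beta(\alpha t)$. Apply (3.7) with $s=\alpha/k$. By Lemma 2, its first sum is at most $3N/(2s)$. Hence
$$C_k\le\frac3{2k}+\frac12\int_0^\infty ye^{-y}\beta(ky)\,dy,$$
and the right-hand side tends to $1/(2\pi)$ by dominated convergence.

For the lower bound, take the image $\varepsilon\bigl(\sin\frac{2\pi p_1}k+\sin\frac{2\pi p_2}k\bigr)$ on an $n\times n$ grid. Away from the border, $S_p=m:=\frac12\varepsilon^2k^2\sin^2\frac{2\pi}k$, and $|g_q|^2$ has mean $2m/k^2$ over a period. Let $b\ge m+8$ bound the spectrum of $H$ for all $n$. The polynomials
$$\varphi_l(\nu):=b^{-2}\sum_{j=0}^l(j+1)(1-\nu/b)^j$$
are nonnegative on $(0,b]$ and increase to $\nu^{-2}$ there. The $q$th column of $F$ is $g_q\mathbf 1_{B_q}$. If $q$ is farther than $l+2k$ from the border, the quadratic form of $\varphi_l(H)$ on this column equals that of $\varphi_l(m+\alpha L)$ on $\mathbb Z^2$. Let $\widehat B(\theta):=\sum_p\cos(\theta\cdot p)$, with the sum over the $k\times k$ square centered at the origin. We apply Parseval's identity and let first $n$ and then $l$ tend to infinity, which gives
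$$\liminf_{n\to\infty}\frac{V(\alpha)}{\sigma^2N}\ge\frac{2m}{k^2}\int_{[-\pi,\pi]^2}\frac{\widehat B(\theta)^2}{(m+\alpha\omega(\theta))^2}\frac{d\theta}{4\pi^2}.\tag{3.8}$$
Substitute $\theta=\sqrt{m/\alpha}\,\vartheta$ and let $m\to0$. Since $\widehat B(0)=k^2$ and $\int_{\mathbb R^2}(1+|\vartheta|^2)^{-2}d\vartheta=\pi$, Fatou's lemma bounds the lower limit of the right-hand side from below by $k^2/(2\pi\alpha)$. $\square$

**Remark 4.** The bound (3.6) has the correct order in every regime. For $|\theta|\le1/k$ we have $\widehat B(\theta)\ge\frac34k^2$ and $\omega(\theta)\le|\theta|^2$. The right-hand side of (3.8) is therefore at least
$$\frac9{64\pi}\cdot\frac2{m+\alpha/k^2}$$
for all $m$, $\alpha$ and $k$, which matches (3.6) up to an absolute factor. By Theorem 8(ii), the shift $\alpha/\kappa$ cannot be replaced by $c\alpha/\kappa$ with $c>4\pi$.

We now return to the bilevel problem. The positivity condition of [5] for the quadratic model is
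$$\Psi:=\langle\mathcal M^{-1}Lw_0,\,w_0-w_g\rangle>0,$$
and $Q'(0)=-2\Psi$. Under (A1), put $\mu:=\lambda_{\min}(\mathcal M)$ and $\Theta:=\operatorname{tr}\mathcal M^{-2}$.

**Corollary 9.** *Assume (A1). Then $\bar Q'(0)\le Q_{\rm b}'(0)-\sigma^2\Theta/\kappa$. If in addition $\mathbb Ew_0=w_g$, then:*

*(i) $\mathbb E\Psi\ge\sigma^2\Theta/(2\kappa)>0$, and $\alpha=0$ does not minimize $\bar Q$;*

*(ii) $\inf_\alpha\bar Q(\alpha)\le\sigma\bigl(\kappa N\,w_g^\top Lw_g/(2\mu)\bigr)^{1/2}$;*

*(iii) if $\xi$ is Gaussian and $\ell:=\max_p|(Lw_g)(p)|$, then*
$$\mathbb P(\Psi\le0)\le\frac{4\kappa^3(128+\mu\ell^2/\sigma^2)}{\mu^2\Theta}.$$

*Proof.* The two sides of (3.6) are smooth and agree at $\alpha=0$, so $V'(0)\le-\sigma^2\Theta/\kappa$. If $\mathbb Ew_0=w_g$, then $Q_{\rm b}'(0)=0$, and (i) follows.

(ii) The bias $b:=\mathbb Ew_\alpha-w_g$ satisfies $\mathcal Mb=-\alpha L(b+w_g)$. Hence
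$$\mu\|b\|^2\le-\alpha b^\top L(b+w_g)\le\frac\alpha4w_g^\top Lw_g.$$
Combine this with Theorem 8(i) and optimize over $\alpha$.

(iii) We have $\Psi=\sigma^2\xi^\top A\xi+\sigma a^\top\xi$, where $A=F^\top\mathcal M^{-2}L\mathcal M^{-1}F$ and $a=F^\top\mathcal M^{-2}Lw_g$. By (2.4) and $L\preceq8$,
$$\|F^\top\mathcal M^{-2}\|_F^2=\operatorname{tr}\mathcal M^{-3}\le\frac\Theta\mu,\qquad\|L\mathcal M^{-1}F\|_{\rm op}^2\le\frac{64\kappa}\mu,\qquad\|a\|^2\le\frac{\kappa\ell^2\Theta}\mu.$$
Since $\operatorname{Var}\Psi\le2\sigma^4\|A\|_F^2+\sigma^2\|a\|^2$, the claim follows from (i) and Chebyshev's inequality. $\square$

The hypothesis $\mathbb Ew_0=w_g$ holds for a translation $w_g\equiv c$ with $\bar I_t(q)=-g_q^\top c$. Consider such a translation on growing square grids, with fixed $\kappa$ and $\sigma$, and with the eigenvalues of all $S_p$ in a fixed compact subset of $(0,\infty)$. Then the optimal expected loss per pixel is $O(N^{-1/4})$, and the condition of [5] fails with probability $O(1/N)$.

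## 4 Total Variation Regularization

In this section $w_\alpha$ minimizes the second energy in (2.2), and (A1) is assumed. Call a pair $(z_1,z_2)$ of vectors in $\mathbb R^2$ *dual* to a pair $(d_1,d_2)$ if each row of the matrix $[z_1\ z_2]$ is a subgradient of $|\cdot|$ at the corresponding row of $[d_1\ d_2]$. In that case $|z_i|\le\sqrt2$. The lower-level optimality condition provides pairs $(z_1(p),z_2(p))$, dual to $(\partial_1w_\alpha(p),\partial_2w_\alpha(p))$, such that
$$\sum_{p\in\Omega}\bigl\langle S_p(w_\alpha-w_0)(p),\zeta(p)\bigr\rangle=-\alpha\sum_{p\in\Omega}\sum_{i=1}^2\langle z_i(p),\partial_i\zeta(p)\rangle\qquad\text{for all }\zeta\in\mathbb R^{2N}.\tag{4.1}$$

We test this identity with the cubic map $\psi(a):=|a|^2a$, as is customary in $L^4$ estimates for elliptic systems. The map $\psi$ couples the two components, whereas the regularizer treats them separately. The sign of the resulting term therefore needs a proof.

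**Lemma 10.** *If $(z_1,z_2)$ is dual to $(d_1,d_2)$, then for every $a\in\mathbb R^2$,*
$$\sum_{i=1}^2\langle z_i,\psi(a+d_i)-\psi(a)\rangle\ge0.$$

*Proof.* The case $d_1=d_2=0$ is trivial. By homogeneity and the symmetry between the components, we may assume
$$z_i=(b_i,c_i)^\top,\qquad d_i=(\rho b_i,c_i)^\top,\qquad0\le\rho\le1,\qquad b_1^2+b_2^2=c_1^2+c_2^2=1.$$
If $\rho=0$, the vector $b$ may lie inside the unit disc, but the sum is then affine in $b$ and is smallest on the circle.

With $a_i:=a+d_i/2$ we have
$$\psi(a+d_i)-\psi(a)=\bigl(|a_i|^2+\tfrac14|d_i|^2\bigr)d_i+2\langle a_i,d_i\rangle a_i.$$
Put $\tau_i:=\langle z_i,d_i\rangle=\rho b_i^2+c_i^2$. The smallest eigenvalue of $z_id_i^\top+d_iz_i^\top$ is $\tau_i-|z_i||d_i|$. The $i$th summand is therefore at least $\gamma_i|a_i|^2+\frac14\tau_i|d_i|^2$, where
$$\gamma_i:=2\tau_i-|z_i||d_i|=2\tau_i-\sqrt{\tau_i^2+(1-\rho)^2b_i^2c_i^2}.$$
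The last expression increases with $\tau_i$, and $\tau_i\ge c_i^2$. Hence
$$\gamma_i\ge2c_i^2-|c_i|\sqrt{c_i^2+b_i^2}\ge c_i^2-\tfrac12b_i^2.\tag{4.2}$$
In particular $\gamma_1+\gamma_2\ge\frac12$. If both numbers are nonnegative, we are done.

Suppose that $\gamma_1=-\epsilon<0$; the other case is symmetric. Then $3\tau_1^2<b_1^2c_1^2$. Since $\tau_1\ge c_1^2$ and $\tau_1^2\ge4\rho b_1^2c_1^2$, we obtain $c_1^2<\frac13$ and $\rho<\frac1{12}$. By (4.2),
$$\epsilon\le\tfrac2{\sqrt3}|c_1|-2c_1^2\le\tfrac16.$$
Moreover $|d_1|\le\frac7{12}$, while $\tau_2$ and $|d_2|^2$ both exceed $\frac23$. Thus $|d_1|\le(\sqrt3-1)|d_2|$, and
$$|a_1|^2\le4|a_2|^2+\tfrac13|d_1-d_2|^2\le4|a_2|^2+|d_2|^2.$$
The sum is consequently at least $(\gamma_2-4\epsilon)|a_2|^2+(\frac14\tau_2-\epsilon)|d_2|^2$. Both coefficients are nonnegative, because $\gamma_2\ge\frac12+\epsilon$ and $\epsilon\le\frac16$. $\square$

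For the next statement, let $r:=w_0-w_g$ and
$$\Lambda_p:=\lambda_{\max}(S_p^{-1}),\qquad\Lambda:=\sum_p\Lambda_p,\qquad\eta_p:=r(p)^\top S_pr(p),\qquad j_p:=\sum_{q\sim p}|w_g(p)-w_g(q)|.$$

**Theorem 11.** *Assume (A1). For every realization of the data and every $\alpha\ge0$,*
$$Q(\alpha)^2\le\Lambda\sum_{p\in\Omega}\Bigl[\Lambda_p(\eta_p+12\alpha j_p)^2+24\alpha j_p^3\Bigr].\tag{4.3}$$
*If the scene is static, that is, $w_g=0$ and $\bar I_t=0$, and if $\xi$ is Gaussian, then*
$$\sup_{\alpha\ge0}V(\alpha)\le\mathbb E\sup_{\alpha\ge0}Q(\alpha)\le2\sqrt2\,V(0).$$

*Proof.* Let $h:=w_\alpha-w_g$, and take $\zeta=\psi(h)$ in (4.1). Since $2h^\top S_p(h-r)\ge h^\top S_ph-\eta_p$ at each pixel, the left-hand side is at least
$$\frac12\sum_p\bigl(\Lambda_p^{-1}|h(p)|^4-\eta_p|h(p)|^2\bigr).$$
On the right-hand side, apply Lemma 10 with $a=h(p)$ and $d_i=\partial_iw_\alpha(p)$. Then $a+d_i=h(p+e_i)+\partial_iw_g(p)$, so this side is at most
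$$\alpha\sum_{p,i}\bigl\langle z_i(p),\,\psi\bigl(h(p+e_i)+\partial_iw_g(p)\bigr)-\psi\bigl(h(p+e_i)\bigr)\bigr\rangle.$$
For $b,d\in\mathbb R^2$ we have $|\psi(b+d)-\psi(b)|\le(|b|+|d|)^3-|b|^3\le4|d|(|b|^2+|d|^2)$. Since $4\sqrt2<6$, it follows that
$$\sum_p\frac{|h(p)|^4}{\Lambda_p}\le\sum_p|h(p)|^2(\eta_p+12\alpha j_p)+12\alpha\sum_pj_p^3.$$
We bound $|h(p)|^2(\eta_p+12\alpha j_p)$ by $\frac12\Lambda_p^{-1}|h(p)|^4+\frac12\Lambda_p(\eta_p+12\alpha j_p)^2$ and absorb the first part on the left. The Cauchy–Schwarz inequality gives $Q(\alpha)^2\le\Lambda\sum_p\Lambda_p^{-1}|h(p)|^4$, and (4.3) follows.

In the static Gaussian case, $j_p=0$, and $\eta_p/\sigma^2$ is chi-squared with two degrees of freedom. Thus $\mathbb E\eta_p^2=8\sigma^4$. Jensen's inequality yields $\mathbb E\sup_\alpha Q(\alpha)\le2\sqrt2\,\sigma^2\Lambda$, and $\sigma^2\Lambda\le V(0)$. $\square$

## 5 Illustrative Examples

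The following examples show that three natural strengthenings of the results are false. The gradients are prescribed directly, the scene is static, and all computations are analytic.

### 5.1 Quadratic Regularization

**Example 1.** Smoothing can amplify an individual noise pattern. On a $1\times4$ grid, let the first two pixels have the window $\{1,2\}$ and the last two the window $\{3,4\}$. Take the gradients $(1,0)$, $(0,1)$, $(12,0)$, $(0,12)$, and let $I_t=-(1,0,144,0)$. Then
$$v_0=0,\qquad u_0=(1,1,12,12),\qquad Lu_0=(3,-9,35,36).$$
Hence $\Psi=-6+\frac{71}{12}<0$, and $\|w_\alpha\|>\|w_0\|$ for small $\alpha>0$. The inequality $V(\alpha)\le V(0)$ thus has no counterpart for single realizations.

**Example 2.** The bound (3.6) does not hold pixel by pixel, even up to a constant. Consider the Horn–Schunck model on an $n\times n$ grid whose only nonzero gradient is $(\sqrt m,0)$ at the center $o$. Let $\Gamma$ be the diagonal entry of the scalar matrix $L^{-1}$ at $o$, which is of order $\log n$. The Sherman–Morrison formula gives
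$$\operatorname{Var}u_\alpha(o)=\frac{\sigma^2m\Gamma^2}{(\alpha+m\Gamma)^2}.$$
For $m=\alpha/\Gamma$ this equals $\sigma^2\Gamma/(4\alpha)$. The logarithm in (1.1) can therefore occur at a single pixel, although by Theorem 8 it never occurs in the average over the image.

### 5.2 Total Variation

**Example 3.** TV regularization can increase the total variance. Take an $n\times n$ grid, Gaussian noise with $\sigma=1$, and exactly three nonzero gradients, $(1,0)$, $(2,1)$ and $(22,9)$. Let the third lie at a pixel $o$ in an even column. Set $\Omega_p=\Omega$ in the even columns and $\Omega_p=\Omega\setminus\{o\}$ in the odd columns. Then $S_p^{-1}$ equals
$$\Sigma=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}\quad\text{in odd columns},\qquad\Sigma'=\Sigma-\frac{dd^\top}{98}\quad\text{in even columns},$$
where $d=(4,1)^\top$. The estimate $w_0$ takes one value $a$ in the odd columns and one value $a'$ in the even columns, and $\operatorname{Cov}(a,a')=\Sigma'$. Hence $a-a'=\gamma d$, where $\gamma$ is a centered Gaussian variable of variance $1/98$ that is independent of $a'$.

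Almost surely, $\nabla u_0$ and $\nabla v_0$ vanish nowhere. The dual pairs in (4.1) then converge, as $\alpha\downarrow0$, to the unique pairs $(z_1^0,z_2^0)$ dual to the differences of $w_0$. By (4.1), $\|w_\alpha-w_0\|/\alpha$ has a deterministic bound. Dominated convergence gives the right derivative
$$\bar Q'(0)=-2\,\mathbb E\sum_{p,i}\bigl\langle z_i^0(p),\partial_i(\mathcal M^{-1}w_0)(p)\bigr\rangle.$$
Since $\Sigma d=(2,-3)^\top$, each pixel outside the last row and column contributes
$$\mathbb E\Bigl[\operatorname{sign}(\gamma)\,(1,1)\bigl(\gamma\Sigma d+(\Sigma-\Sigma')a'\bigr)\Bigr]=-\mathbb E|\gamma|$$
to the expected sum. The contribution of each of the other $2n-1$ pixels is bounded independently of $n$. Thus $\bar Q'(0)=2(n-1)^2\,\mathbb E|\gamma|+O(n)$, which is positive for large $n$.

By symmetry $\mathbb Ew_\alpha=0$, so $V(\alpha)>V(0)$ for small $\alpha>0$. On the same data, quadratic regularization lowers the variance for every $\alpha>0$, by Theorem 7.

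## 6 Limitations and Conclusion

### 6.1 Limitations

The analysis concerns the linearized model, without warping. Theorems 3, 7 and 8 control the variance only, and the bias near motion boundaries can still make $\alpha=0$ optimal.

Theorems 7 and 8 use the zero boundary values. With Neumann differences, constant flows are not penalized, and their variance is unbounded as the contrast tends to zero. Theorem 3 remains valid in that case.

Some constants are not determined. The best factor in front of $\alpha/\kappa$ in (3.6) lies between $1$ and $4\pi$, and $C_k$ is known exactly only in the limit. The probability bound of Corollary 9 is informative only on very large grids.

For TV, the factor $2\sqrt2$ is proved for static scenes and is not claimed to be optimal. Example 3 uses windows that are admissible but artificial. We do not know whether TV can increase the variance with small centered square windows.

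### 6.2 Conclusion

Quadratic CLG regularization lowers the total variance of the Lucas–Kanade estimate for every image on which that estimate is defined. The variance of the global solution is bounded by a sum of $2\times2$ traces, which can be computed without ground truth and without solving the CLG system. The bound stays finite in textureless regions, and its order is attained for every contrast, window size and parameter. It also shows that, for translations, the positivity condition of the bilevel problem always holds in expectation.

For TV, the decrease of the variance fails in general, and a bounded increase on static scenes takes its place. A variance bound for TV on moving scenes, and a version of (3.6) for spatially varying parameters, remain open.
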